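# A replicated quasi-orthogonal method that converges almost surely to reduced Hartree–Fock ground states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods for nonlinear eigenvalue problems with many orbitals can stop at local minimizers that are not ground states. We consider the reduced Hartree–Fock model on a bounded domain or flat torus of dimension at most three, with a convex repulsive interaction such as the Coulomb interaction. We run $m$ replicas of an inverse-operator iteration, coupled only through their mean density. The method uses neither orthogonalization nor an eigensolver. We prove that, if $m$ exceeds a finite threshold and the time step is small, the iterates converge to an exact ground state from almost every initial datum. The step bound depends on the size and conditioning of the initial data, but not on the mesh. No spectral gap or weak interaction is assumed, and fractional occupations are allowed. If the ground state has a gap $g>0$, the convergence is asymptotically exponential, and $m>2\sqrt{2K+g}/g$ suffices for the Coulomb interaction on a domain in $\mathbb R^3$. Here $K$ measures the depth of the self-consistent potential. For the continuous Dirichlet problem on an interval, two replicas always suffice and one may fail. On three-dimensional tori, no fixed number of replicas works for all systems.

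## 1. Introduction

Mean-field models of electronic structure lead to Schrödinger operators that depend on the density of their own lowest eigenfunctions. The basic example is the reduced Hartree–Fock model, which is the Kohn–Sham model without exchange and correlation [18]. Its energy is convex in the density matrix, but its minimization over $N$ orthonormal orbitals is a nonconvex problem. Density-matrix methods such as optimal damping [9] exploit the convexity, at the price of a linear eigenvalue problem in every step. The plain self-consistent field iteration pays the same price and converges globally under a large uniform gap [15].

Gradient methods for the orbitals avoid these eigenvalue problems. For one orbital, Henning and Peterseim proved that an inverse-operator gradient method reaches the Gross–Pitaevskii ground state from every nonnegative initial state [12]. Their argument uses the sign of the ground state and does not carry over to several orthogonal orbitals. For $N>1$, the available results give convergence near a minimizer [8, 10, 17] or convergence toward critical points [3, 22]. There is a real obstruction to stronger results: a local minimizer may occupy a level while leaving a lower one empty. The exchange term prevents this in unrestricted Hartree–Fock theory [4], but that argument fails for the reduced model.

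For linear problems, Wang and Zhou developed quasi-orthogonal methods, whose iterates become orthonormal only in the limit [19, 20]. In [20] they use the inverse operator to obtain mesh-independent time steps. In finite dimensions their evolution equation is Oja's subspace flow, analyzed in [21]. The convergence theorems of [20] require an initial energy close to the minimum, whereas its experiments start from random data. Nonlinear problems are left open there.

We treat nonlinear problems and random initial data together. We evolve $m$ sets of $N$ orbitals, called *replicas*, in the potential generated by their mean density. Moving an orbital of one replica to a lower level gains energy of order $1/m$, while the resulting change of density costs only order $1/m^2$. Different replicas can also cancel each other's changes of density. These two effects destabilize the unwanted critical points. The case $m=2$ is the usual spin-unrestricted formulation with $N$ electrons of each spin.

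Enlarging a parametrization to remove local minimizers is the idea of Burer and Monteiro [7]. For semidefinite programs, it has led to dimension counts [6], errors inversely proportional to the rank [16], and thresholds governed by a spectral gap [14]. Our setting has infinitely many density variables and the Pauli constraint $0\le\gamma\le1$, and requires different arguments. For the dynamics we adapt the Łojasiewicz method [1, 2] and the saddle-avoidance argument of [13].

Under Assumption 1 below, we obtain the following results.

- **Convergence to a ground state.** There is an explicit finite $M$ such that, for $m\ge M$ and small mesh-independent time steps, almost every initial datum leads to an exact ground state (Theorem 4.6). To our knowledge, this is the first such result for an orbital gradient method that allows any $N$ and any interaction strength.
- **Insulators.** If the ground state has a gap $g>0$, then $m>2\kappa\sqrt{2K+g}/g$ suffices. Here $\kappa$ is the interaction constant and $K$ is the depth of the self-consistent potential. The system size enters only through these quantities. The asymptotic rate is at least that of the linearized inverse spectral gap (Theorem 4.7). For arbitrary $m$ and $g$, the limiting energy error per electron is $O(1/m)$ (Theorem 3.4).
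- **The role of degeneracy.** A stable critical point that is not a ground state must have two mean-field eigenvalues of total multiplicity greater than $m$ (Theorem 3.2). Hence two replicas suffice on an interval.
- **Necessity of replicas.** One replica can fail on an interval. For every $m$, the method fails on an open set of initial data for some gapped homogeneous electron gas on a three-dimensional torus (Section 5).

Section 2 fixes the setting. Section 3 introduces the model and determines its stable steady states. Section 4 analyzes the iteration, Section 5 gives the counterexamples, and Section 6 concludes. Appendix A contains the proofs of the lemmas.

## 2. Preliminaries

### 2.1. Notation

Throughout, $\Omega$ is a bounded domain in $\mathbb R^d$ or a flat torus of dimension $d$, with $d\le3$. On a torus, $H_0^1(\Omega)$ means $H^1(\Omega)$. All functions are real. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|u\|_{H^1}^2=\|u\|^2+\|\nabla u\|^2$.

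Fix $N\ge1$ and a closed subspace $X\subset H_0^1(\Omega)$ with $\dim X>N$. This covers both the continuous problem and its conforming discretizations. The embedding $X\subset L^4(\Omega)$ is compact. For $\mathcal V\in L^2(\Omega)$, set
$$a(u,v)=\int_\Omega(\nabla u\cdot\nabla v+\mathcal Vuv),\qquad \|u\|_a^2=a(u,u).$$
Adding a constant to $\mathcal V$ does not change the ground states, so we assume
$$a(u,u)\ge\tfrac12\|\nabla u\|^2+\|u\|^2,\qquad u\in H_0^1(\Omega).\tag{2.1}$$

An element of $\mathbf X=(X^N)^m$ is written $U=(U^1,\dots,U^m)$, with replicas $U^k=(u_1^k,\dots,u_N^k)$. Matrices acting on $\mathbf X$ are block diagonal with $m$ blocks of order $N$, and $UB=(U^1B^1,\dots,U^mB^m)$. The matrix $\langle U,V\rangle$ has blocks $\big((u_i^k,v_j^k)\big)_{i,j}$, so no inner products between different replicas occur. With $\operatorname{Tr}=m^{-1}\operatorname{tr}$, put
$$\|B\|^2=\operatorname{Tr}(B^\top B),\qquad (U,V)=\operatorname{Tr}\langle U,V\rangle,\qquad U\cdot V=\frac1m\sum_{k,i}u_i^kv_i^k .$$
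The last product is taken pointwise. A subscript, as in $(U,V)_a$, replaces the $L^2$ inner product by another form. Finally,
$$\mathcal M=\{U\in\mathbf X:\langle U,U\rangle=I\}.$$

### 2.2. Problem setting

The interaction is $D(f,h)=(f,\mathcal Wh)$, where $\mathcal W$ satisfies the following standing assumption.

**Assumption 1.** The operator $\mathcal W$ is bounded, symmetric and positive semidefinite on $L^2(\Omega)$, and it maps nonnegative functions to nonnegative functions. There is $\kappa\ge0$ such that
$$D(f,u^2)\le\kappa\|f\|_{L^1}\|u\|\,\|u\|_{H^1},\qquad 0\le f\in L^2(\Omega),\quad u\in H_0^1(\Omega).\tag{2.2}$$

The Coulomb interaction $\mathcal Wf=f*|x|^{-1}$ on a domain in $\mathbb R^3$ satisfies this with $\kappa=1$, because $\int u(x)^2|x-y|^{-1}dx\le\|u\|\|\nabla u\|$. The periodic Coulomb kernel, shifted by a constant to be nonnegative, is covered by Hardy's inequality. The contact interaction $\mathcal W=\kappa I$ on an interval is another example.

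Let $\mathcal D$ be the convex set of density matrices $\gamma=\sum_if_i\,u_i\otimes u_i$, where the $u_i\in X$ are orthonormal, $0\le f_i\le1$, $\sum_if_i=N$, and $a[\gamma]:=\sum_if_ia(u_i,u_i)<\infty$. The density of $\gamma$ is $\rho_\gamma=\sum_if_iu_i^2$. A *ground state* is a minimizer of
$$E_*=\min_{\gamma\in\mathcal D}\mathcal E(\gamma),\qquad \mathcal E(\gamma)=a[\gamma]+\tfrac12D(\rho_\gamma,\rho_\gamma).$$
For $0\le\rho\in L^2(\Omega)$, the mean-field form is $a_\rho(u,v)=a(u,v)+D(\rho,uv)$. It satisfies $a_\rho\ge a$. Its eigenvalues on $X$ are denoted by $\lambda_1(\rho)\le\lambda_2(\rho)\le\cdots$. For $\gamma,\gamma'\in\mathcal D$ with densities $\rho,\rho'$,
$$\mathcal E(\gamma)-\mathcal E(\gamma')=a_{\rho'}[\gamma-\gamma']+\tfrac12D(\rho-\rho',\rho-\rho').\tag{2.3}$$
The following consequences are standard.

**Lemma 2.1.** *A ground state exists. A density matrix $\gamma$ with density $\rho$ is a ground state if and only if it satisfies the Aufbau principle*
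$$a_\rho[\gamma]=\lambda_1(\rho)+\dots+\lambda_N(\rho).$$
*All ground states have the same mean-field form $a_*$, with eigenvalues $\lambda_i^*$. Each is a finite convex combination of projectors onto spans of $N$ orthonormal eigenfunctions belonging to $\lambda_1^*,\dots,\lambda_N^*$.*

*Proof.* See Appendix A. ∎

We put $g=\lambda_{N+1}^*-\lambda_N^*\ge0$ and let $K$ be the smallest constant such that
$$\tfrac12\|u\|_{H^1}^2\le a_*(u,u)+(K-\lambda_N^*)\|u\|^2,\qquad u\in X.\tag{2.4}$$
Then $\frac12\le K\le\lambda_N^*$. The constant $K$ measures the local depth of the self-consistent potential below the Fermi level. For example, suppose that $\Omega\subset\mathbb R^d$ and that $(\lambda_N^*-\mathcal V-\mathcal W\rho_*)_+$ has $L^2$ norm at most $b$ on every unit cube, where $\rho_*$ is a ground state density. The Sobolev inequality on each cube then bounds $K$ in terms of $b$ alone.

## 3. A replicated quasi-orthogonal model

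### 3.1. The evolution equation

For $U\in\mathbf X$, define
$$\rho_U=U\cdot U,\qquad a_U=a_{\rho_U},\qquad E(U)=\|U\|_a^2+\tfrac12D(\rho_U,\rho_U).$$
If $U\in\mathcal M$ and $P^k$ is the projector onto $\operatorname{span}U^k$, then
$$\gamma_U:=\frac1m\sum_kP^k\in\mathcal D,\qquad E(U)=\mathcal E(\gamma_U).$$
The inverse operator $\mathcal G_U:H^{-1}(\Omega)\to X$ is defined by $a_U(\mathcal G_Uf,v)=(f,v)$ for all $v\in X$. Our model is
$$\frac{\mathrm dU}{\mathrm dt}=R(U):=\mathcal G_UU-UA,\qquad A=\langle U,\mathcal G_UU\rangle.\tag{3.1}$$
For $m=1$ and $\mathcal W=0$, this is the equation of [20].

Write $O=\langle U,U\rangle-I$ and $R=R(U)$. If every replica has full rank, then $A$ is positive definite. Moreover, $E'(U)V=2(U,V)_{a_U}$ and $U=(\mathcal G_UU-R)A^{-1}$. As in the linear case, it follows that
$$\langle U,R\rangle=-OA,\qquad E'(U)R=-2\operatorname{Tr}O-2(RA^{-1},R)_{a_U}.\tag{3.2}$$

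A *steady state* is a point $U\in\mathcal M$ with $R(U)=0$. Equivalently, every $\operatorname{span}U^k$ is spanned by eigenfunctions of $a_U$. These are the critical points of $E$ on $\mathcal M$. At a steady state, put
$$\Lambda=A^{-1}=\langle U,U\rangle_{a_U},\qquad \mathcal H_U=\{\Xi\in\mathbf X:\langle U,\Xi\rangle=0\}.$$
For $\Xi\in\mathcal H_U$, the energy along the curve $(U+t\Xi)(I+t^2\langle\Xi,\Xi\rangle)^{-1/2}$ in $\mathcal M$ equals $E(U)+t^2q(\Xi)+O(t^3)$, where
$$q(\Xi)=(\Xi,\Xi)_{a_U}-(\Xi\Lambda,\Xi)+2D(U\cdot\Xi,U\cdot\Xi).\tag{3.3}$$
We call the steady state *stable* if $q\ge0$ on $\mathcal H_U$, and *unstable* otherwise. Local minimizers are stable. Stability is unchanged by orthogonal transformations within each replica.

### 3.2. Stable steady states

We first test stability on a single orbital.

**Lemma 3.1.** *Let $U$ be a stable steady state. Let $\phi\in\operatorname{span}U^k$ and $\psi\in X\cap(\operatorname{span}U^k)^\perp$ be unit vectors. For every orthonormal basis $v,w$ of $\operatorname{span}\{\phi,\psi\}$,*
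$$a_U(\phi,\phi)-a_U(\psi,\psi)\le\frac{2\kappa}m\Big(\tfrac12\|v\|_{H^1}^2+\tfrac12\|w\|_{H^1}^2\Big)^{1/2}.$$

*Proof.* See Appendix A. ∎

#### 3.2.1. The exact Aufbau principle

Lemma 3.1 says that violations of the Aufbau principle are small. Varying several replicas at once excludes them altogether, unless the spectrum is highly degenerate.

**Theorem 3.2.** *Let $U$ be a stable steady state such that $\gamma_U$ is not a ground state. Then $a_U$ has eigenvalues $\lambda<\lambda'$, of multiplicities $\nu$ and $\nu'$, with*
$$\nu+\nu'>m,\qquad \lambda\le\lambda_N(\rho_U),\qquad \sqrt{\lambda'}\le\sqrt\lambda+2\kappa/m .$$

*Proof.* We may assume that all orbitals are eigenfunctions of $a_U$. For an eigenvalue $\lambda$, let $\mathcal N_\lambda$ be the eigenspace and $Y^k_\lambda=\mathcal N_\lambda\cap\operatorname{span}U^k$. Let $\bar Y^k_\lambda$ be the orthogonal complement of $Y^k_\lambda$ in $\mathcal N_\lambda$. For eigenvalues $\lambda<\lambda'$, form the external orthogonal sums
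$$\mathcal T_-=\bigoplus_{k=1}^m\bar Y^k_\lambda\otimes Y^k_{\lambda'},\qquad \mathcal T_+=\bigoplus_{k=1}^mY^k_\lambda\otimes\bar Y^k_{\lambda'}.$$
An element $\sum_i\psi_i\otimes u_i^k$ of the $k$th summand of $\mathcal T_-$ describes the variation that adds $\psi_i$ to the orbital $u^k_i$. Thus $\mathcal T_-$ moves orbitals down from $\lambda'$ to $\lambda$. In the same way, $\mathcal T_+$ moves orbitals up. This identifies $\mathcal T_-\oplus\mathcal T_+$ with a subspace of $\mathcal H_U$.

Let $L:\mathcal T_-\oplus\mathcal T_+\to\mathcal N_\lambda\otimes\mathcal N_{\lambda'}$ add all $2m$ components, and let $\Sigma=\pm I$ on $\mathcal T_\pm$. With $\omega=\lambda'-\lambda$ and the Euclidean inner products of these spaces, (3.3) becomes
$$m\,q(\xi)=\omega\,(\xi,\Sigma\xi)+F(L\xi).\tag{3.4}$$
Here $F(z)=\frac2mD(\mathsf pz,\mathsf pz)$, and $\mathsf p$ is the linear map with $\mathsf p(\psi\otimes\phi)=\psi\phi$. The spaces are finite dimensional, so $F(z)\le C|z|^2$.

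*Step 1: $\dim Y_\lambda^k$ does not depend on $k$.* Otherwise, since all replicas have $N$ orbitals, there are $k,l$ and $\lambda<\lambda'$ with
$$\dim Y^k_\lambda>\dim Y^l_\lambda,\qquad \dim Y^k_{\lambda'}<\dim Y^l_{\lambda'}.$$
Counting dimensions gives unit vectors $\psi\in Y^k_\lambda\cap\bar Y^l_\lambda$ and $\phi\in\bar Y^k_{\lambda'}\cap Y^l_{\lambda'}$. Take $s\,\psi\otimes\phi$ in the $k$th summand of $\mathcal T_+$ and $t\,\psi\otimes\phi$ in the $l$th summand of $\mathcal T_-$. Then (3.4) equals
$$\omega(s^2-t^2)+F(\psi\otimes\phi)(s+t)^2.$$
This quadratic form has determinant $-\omega^2<0$, which contradicts stability.

*Step 2: choice of the levels.* Let $\lambda$ be the lowest eigenvalue with $h:=\dim\bar Y^k_\lambda\ge1$. By Lemma 2.1, the Aufbau principle fails. Hence some $\lambda'>\lambda$ has $n:=\dim Y^k_{\lambda'}\ge1$. The levels below $\lambda$ are full and hold at most $N-1$ orbitals, so $\lambda\le\lambda_N(\rho_U)$. Lemma 3.1 and (2.1) give
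$$\lambda'-\lambda\le\frac{2\kappa}m\sqrt{\lambda+\lambda'}\le\frac{2\kappa}m\big(\sqrt\lambda+\sqrt{\lambda'}\big),$$
which is the third assertion.

*Step 3: the multiplicities.* Let $P^k_\lambda$ be the projector onto $Y_\lambda^k$ in $\mathcal N_\lambda$, and put $B_\lambda=\frac1m\sum_kP^k_\lambda$. Then
$$T:=L\Sigma L^*=\sum_k\Big(P^k_\lambda\otimes(I-P^k_{\lambda'})-(I-P^k_\lambda)\otimes P^k_{\lambda'}\Big)=m\,(B_\lambda\otimes I-I\otimes B_{\lambda'}).$$
Let $f_i,f_j'\in[0,1]$ be the eigenvalues of $B_\lambda,B_{\lambda'}$. They satisfy $\sum_i(1-f_i)=h$ and $\sum_jf'_j=n$. The eigenvalue $m(f_i-f'_j)$ of $T$ is negative exactly when $(1-f_i)+f_j'>1$. The negative spectral subspace $Z$ of $T$ therefore satisfies
$$\dim Z<\sum_{i,j}\big((1-f_i)+f'_j\big)=h\nu'+n\nu\le hn(\nu+\nu').$$

Suppose that $\nu+\nu'\le m$. Since $\dim\mathcal T_-=mhn>\dim Z$, there is $0\ne x\in\mathcal T_-$ with $Lx\in Z^\perp$. On $Z^\perp$ we have $T\ge0$. For $\varepsilon>0$, solve $(T+\varepsilon)z=Lx$ in $Z^\perp$ and put $\xi=x-\Sigma L^*z$. Then $L\xi=\varepsilon z$ and
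$$(\xi,\Sigma\xi)=-|x|^2-2(Lx,z)+(z,Tz)\le-|x|^2-2\varepsilon|z|^2.$$
If $C\varepsilon\le2\omega$, then (3.4) gives $mq(\xi)\le-\omega|x|^2<0$. This contradicts stability. ∎

Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of the linear form $a$ on $X$, and define
$$M=\#\big\{j:\sqrt{\mu_j}\le\sqrt{\mu_N}+\kappa(N+2)\big\}.\tag{3.5}$$
This number is finite. It stays bounded when $X$ is enlarged, since $\mu_N$ does not increase and each $\mu_j$ is bounded below by its value on $H_0^1(\Omega)$.

**Corollary 3.3.** *Assume that $m\ge M$, or that $\Omega$ is an interval, $X=H_0^1(\Omega)$ and $m\ge2$. Then $\gamma_U$ is a ground state for every stable steady state $U$.*

*Proof.* Suppose not, and apply Theorem 3.2. Since $\|\rho_U\|_{L^1}=N$, the min–max principle, (2.1) and (2.2) give
$$\lambda_N(\rho_U)\le\mu_N+\kappa N\sqrt{2\mu_N}\le(\sqrt{\mu_N}+\kappa N)^2.$$
Hence $\sqrt{\lambda'}\le\sqrt{\mu_N}+\kappa(N+2)$. As $a_U\ge a$, this implies $m<\nu+\nu'\le M$. On an interval, Dirichlet eigenvalues are simple, so $m<\nu+\nu'=2$. Each case gives a contradiction. ∎

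#### 3.2.2. A threshold determined by the ground state

The number $M$ grows with $N$. The next bound involves only $\kappa$, $K$ and $g$. In particular, it assumes nothing about the potential at other critical points.

**Theorem 3.4.** *Every stable steady state satisfies*
$$0\le\frac{E(U)-E_*}N\le\frac{2\kappa\sqrt{2K}}m+\frac{4\kappa^2}{m^2}.\tag{3.6}$$
*If $g>0$ and*
$$m>m_*:=\frac{2\kappa\sqrt{2K+g}}g,\tag{3.7}$$
*then $\gamma_U$ is the ground state.*

*Proof.* Fix a ground state $\gamma_*$. Let $P_*$ be a projector in its decomposition from Lemma 2.1, and fix a replica $k$. The singular value decomposition gives orthonormal bases $(\phi_i)$ of $\operatorname{Ran}P^k$ and $(v_i)$ of $\operatorname{Ran}P_*$ with $(\phi_i,v_j)=\delta_{ij}\cos\theta_i$ and $0\le\theta_i\le\pi/2$. Indices with $\theta_i=0$ contribute nothing below and are omitted. For the others, write
$$v_i=\cos\theta_i\,\phi_i+\sin\theta_i\,\psi_i,\qquad \phi_i=\cos\theta_i\,v_i+\sin\theta_i\,w_i.$$
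Then $\psi_i\perp\operatorname{Ran}P^k$ and $w_i\perp\operatorname{Ran}P_*$. The pairs $(\phi_i,\psi_i)$ and $(v_i,w_i)$ are orthonormal bases of the same plane. Invariance of the two ranges gives $a_U(\phi_i,\psi_i)=0$ and $a_*(v_i,w_i)=0$.

Put $\omega_i=a_*(w_i,w_i)-a_*(v_i,v_i)\ge g$. Since $a_*(v_i,v_i)\le\lambda_N^*$, (2.4) implies
$$\tfrac12\|v_i\|_{H^1}^2+\tfrac12\|w_i\|_{H^1}^2\le2K+\omega_i.$$
Using Lemma 3.1 in the second line, we obtain
$$\begin{aligned}a_*[P^k-P_*]&=\sum_i\omega_i\sin^2\theta_i,\\ a_U[P^k-P_*]&=\sum_i\big(a_U(\phi_i,\phi_i)-a_U(\psi_i,\psi_i)\big)\sin^2\theta_i\le\frac{2\kappa}m\sum_i\sqrt{2K+\omega_i}\,\sin^2\theta_i .\end{aligned}$$
Let $\overline\sum$ denote summation over $i$, followed by averaging over $k$ and over the decomposition of $\gamma_*$. By (2.3),
$$a_*[\gamma_U-\gamma_*]\le E(U)-E_*\le a_U[\gamma_U-\gamma_*].$$
Therefore
$$\overline\sum\,\omega_i\sin^2\theta_i\le E(U)-E_*\le\frac{2\kappa}m\overline\sum\sqrt{2K+\omega_i}\,\sin^2\theta_i.\tag{3.8}$$

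If $g>0$, then $2\kappa\sqrt{2K+\omega_i}\le m_*\omega_i$. So (3.8) gives $E(U)-E_*\le\frac{m_*}m(E(U)-E_*)$, and (3.7) forces $E(U)=E_*$.

In general, put $e=(E(U)-E_*)/N$. Since $\overline\sum\sin^2\theta_i\le N$, the Cauchy–Schwarz inequality and (3.8) give $e\le\frac{2\kappa}m\sqrt{2K+e}$. Solving for $e$ yields (3.6). ∎

Corollary 3.3 also has a consequence for nonconvex Kohn–Sham energies, including Dirac exchange $e_{\rm xc}(t)=-c\,t^{4/3}$ with $c>0$.

**Corollary 3.5.** *Let $e_{\rm xc}\in C^1[0,\infty)$ be concave, with $|e_{\rm xc}'(t)|\le C(1+t^{1/3})$. For all sufficiently large $m$, and every local minimizer $U$ of $E(U)+\int e_{\rm xc}(\rho_U)$ on $\mathcal M$, the density matrix $\gamma_U$ satisfies the Aufbau principle for the potential $\mathcal V+\mathcal W\rho_U+e_{\rm xc}'(\rho_U)$. On an interval with $X=H_0^1(\Omega)$, this holds for $m\ge2$.*

*Proof.* A concave function lies below its tangents. So $U$ is also a local minimizer of $E$ with $\mathcal V$ replaced by the fixed potential $\mathcal V+e'_{\rm xc}(\rho_U)$. As $\|\rho_U\|_{L^1}=N$, these potentials are bounded in $L^2(\Omega)$ independently of $U$ and $m$. One additive constant therefore ensures (2.1) for all of them, and their numbers (3.5) are uniformly bounded. Apply Corollary 3.3 and Lemma 2.1. ∎

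## 4. Time discretization

### 4.1. A quasi-orthogonal scheme

We discretize (3.1) by the explicit Euler method:
$$U_{n+1}=\Phi(U_n):=U_n+\tau\big(\mathcal G_{U_n}U_n-U_n\langle U_n,\mathcal G_{U_n}U_n\rangle\big).\tag{4.1}$$
A step requires one application of $\mathcal W$, $mN$ independent source solves with a common operator, and $m$ inner product matrices of order $N$. We write $R_n$, $A_n$ and $O_n$ for the values at $U_n$.

For $r\ge2$, initial data are taken from the open set
$$\mathcal B_r=\{U\in\mathbf X:\|U\|_a<r,\ \langle U,U\rangle>r^{-1}I\}.$$
Every $U$ whose replicas have full rank lies in some $\mathcal B_r$.

**Lemma 4.1.** *The map $R:\mathbf X\to\mathbf X$ is smooth. Both $R$ and $R'$ are bounded on bounded sets, uniformly in $X$. At a steady state $U$, the derivative $R'=R'(U)$ has the following properties.*

1. *The map $\Xi\mapsto R'\Xi+\Xi A$ is compact.*
2. *The space $\mathcal H_U$ is invariant. On it, $R'$ is self-adjoint for the inner product $b(\Xi,\Theta)=(\Xi\Lambda,\Theta)_{a_U}$, and $b(R'\Xi,\Xi)=-q(\Xi)$.*
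3. *$R'$ vanishes on $\mathcal Z_U=\{UB:B^\top=-B\}$. On $\mathbf X/(\mathcal H_U\oplus\mathcal Z_U)$ it is similar to the map $B\mapsto-(BA+AB)$ on symmetric block diagonal matrices.*

*Proof.* See Appendix A. ∎

### 4.2. Energy decay

The energy may increase while short orbitals grow to unit length. We therefore use the modified energy $J$ and the residual $\eta$ defined by
$$J(U)=\log E(U)+3m\sqrt N\,r^2\|O\|,\qquad \eta(U)^2=\|R(U)\|_a^2+\|O\|.$$

**Theorem 4.2.** *There are $\tau_r\in(0,1]$ and $c,C>0$, depending on $r,m,N,\Omega,\mathcal V,\mathcal W$ but not on $X$, with the following property. If $0<\tau\le\tau_r$ and $U_0\in\mathcal B_r$, then for all $n$*
$$\|U_n\|_a\le C,\qquad\langle U_n,U_n\rangle\ge r^{-1}I,\qquad A_n\ge cI,\qquad\tau\|R'(U_n)\|\le\tfrac12,$$
$$J(U_{n+1})\le J(U_n)-c\tau\,\eta(U_n)^2.\tag{4.2}$$

*Proof.* Let $J_0$ be an upper bound for $J$ on $\mathcal B_r$ that is independent of $X$. We show that
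$$\mathcal S=\{U:\langle U,U\rangle\ge r^{-1}I,\ J(U)\le J_0\}$$
is invariant. On $\mathcal S$ we have $N/r\le E\le e^{J_0}$. Hence $U$, $O$, $R$ and $R'$ are bounded there. By (2.1), $A\le\langle U,U\rangle\le CI$.

For a unit vector $x\in\mathbb R^N$ and $u=U^kx$,
$$r^{-2}\le\|u\|^4=a_U(\mathcal G_Uu,u)^2\le(x^\top A^kx)\,a_U(u,u).$$
Also $a_U(u,u)\le m(U,U)_{a_U}\le2mE(U)$. Thus
$$A\ge\alpha I,\qquad \alpha=\frac1{2mr^2E(U)}\ge c.$$

Let $U\in\mathcal S$ and $U_+=\Phi(U)$, and take $\tau$ so small that $2\tau A\le I$. By (3.2),
$$O_+=O-\tau(OA+AO)+\tau^2\langle R,R\rangle.\tag{4.3}$$
Since $O\ge-(1-r^{-1})I$,
$$O_+\ge(I-\tau A)O(I-\tau A)-\tau^2AOA\ge-\big((1-r^{-1})(1-\tau\alpha)^2+C\tau^2\big)I.$$
As $r\ge2$, this gives $\langle U_+,U_+\rangle\ge r^{-1}I$ once $C\tau\le\alpha/2$.

The map $O\mapsto O-\tau(OA+AO)$ is self-adjoint, with spectrum in $[0,1-2\tau\alpha]$. So (4.3) gives
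$$\|O_+\|\le(1-2\tau\alpha)\|O\|+C\tau^2\|R\|_a^2.$$
Taylor's formula, (3.2) and $|\operatorname{Tr}O|\le\sqrt N\|O\|$ give
$$E(U_+)-E(U)\le2\tau\sqrt N\|O\|-(c\tau-C\tau^2)\|R\|_a^2.$$
Using $\log s\le s-1$ and the value of $\alpha$, we conclude that
$$J(U_+)-J(U)\le-\frac{\tau\sqrt N}{E(U)}\|O\|-(c\tau-C\tau^2)\|R\|_a^2 .$$
For small $\tau_r$, this proves (4.2) and $U_+\in\mathcal S$. Decreasing $\tau_r$ once more gives the bound on $\tau R'$. ∎

### 4.3. Asymptotic behavior

From now on, $r\ge2$ and $0<\tau\le\tau_r$ are fixed.

#### 4.3.1. Asymptotic orthogonality and convergence

**Lemma 4.3.** *For every steady state $\bar U$ there are $\theta\in[\frac12,1)$ and $C>0$ such that $|J(U)-J(\bar U)|^\theta\le C\eta(U)$ in a neighborhood of $\bar U$ in $\mathbf X$.*

*Proof.* See Appendix A. ∎

**Theorem 4.4.** *For every $U_0\in\mathcal B_r$, the iterates converge in $\mathbf X$ to a steady state. In particular, $\langle U_n,U_n\rangle\to I$.*

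*Proof.* Since $J(U_n)\ge\log(N/r)$, (4.2) gives $R_n\to0$ and $O_n\to0$. A subsequence of $(U_n)$ converges to some $\bar U$, weakly in $\mathbf X$ and strongly in $L^4$. Along it, the densities converge in $L^2$, so the forms $a_{U_n}$ converge in norm. Hence $\mathcal G_{U_n}U_n$ converges in $\mathbf X$, and $A_n$ has a positive definite limit. The identity $U_n=(\mathcal G_{U_n}U_n-R_n)A_n^{-1}$ shows that the subsequence converges strongly. Thus $\bar U$ is a steady state, and $j_n:=J(U_n)-J(\bar U)$ decreases to zero.

Suppose that $U_n$ lies in the neighborhood of Lemma 4.3 and that $j_{n+1}\ge0$. If $j_n>0$, concavity and (4.2) give
$$j_n^{1-\theta}-j_{n+1}^{1-\theta}\ge(1-\theta)j_n^{-\theta}c\tau\,\eta(U_n)^2\ge c'\tau\,\eta(U_n).$$
If $j_n=0$, then $\eta(U_n)=0$. In both cases,
$$\|U_{n+1}-U_n\|_a\le C\big(j_n^{1-\theta}-j_{n+1}^{1-\theta}\big).\tag{4.4}$$
Start at an index where $\|U_n-\bar U\|_a$ and $j_n$ are sufficiently small. Summing (4.4) shows inductively that the later iterates stay in the neighborhood and have summable increments. Hence $U_n\to\bar U$. ∎

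#### 4.3.2. Convergence to a ground state

"Almost every" refers to an arbitrary fixed Gaussian measure with full support on $\mathbf X$. In finite dimensions, this is the same as Lebesgue almost every.

**Lemma 4.5.** *Let $\bar U$ be an unstable steady state. There are a closed ball $\mathcal U$ centered at $\bar U$ and a nonempty open cone $\mathcal C=-\mathcal C$ with the following property. If the forward orbits of $U$ and $V$ under $\Phi$ stay in $\mathcal U$, then $U-V\notin\mathcal C$.*

*Proof.* See Appendix A. ∎

We can now prove the main result.

**Theorem 4.6.** *Let Assumption 1 hold, and let $r\ge2$ and $0<\tau\le\tau_r$. For almost every $U_0\in\mathcal B_r$, the iterates (4.1) converge in $\mathbf X$ to a stable steady state $\bar U$, which satisfies (3.6). Moreover, $\gamma_{\bar U}$ is a ground state under any one of the following conditions:*

*(a) $m\ge M$, with $M$ given by (3.5);*

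*(b) $g>0$ and $m>2\kappa\sqrt{2K+g}/g$;*

*(c) $\Omega$ is an interval, $X=H_0^1(\Omega)$, and $m\ge2$.*

*Proof.* By Corollary 3.3 and Theorems 3.4 and 4.4, it suffices to show that the initial data with an unstable limit form a null set.

Since $\mathbf X$ is separable, the interiors of countably many balls $\mathcal U_j$ from Lemma 4.5 cover the unstable steady states. Let $\mathcal C_j$ be the corresponding cones. Let $\mathcal Y_j$ be the closed set of points whose forward orbits stay in $\mathcal U_j$. Every exceptional initial datum lies in some $\mathcal B_r\cap\Psi^{-1}(\mathcal Y_j)$ with $\Psi=\Phi^n$. Fix $j$ and $n$.

Let $U_0\in\mathcal B_r$. By Theorem 4.2, $\Psi'(U_0)$ is invertible. The Cameron–Martin space is dense, so it contains a vector $h\ne0$ with $\Psi'(U_0)h\in\mathcal C_j$. Choose a ball $\mathcal U'\subset\mathcal B_r$ around $U_0$ on which $\Psi'(\cdot)h$ takes values in a convex subset of $\mathcal C_j$. If $U,U+th\in\mathcal U'$ and $t\ne0$, then
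$$\Psi(U+th)-\Psi(U)=t\int_0^1\Psi'(U+sth)h\,\mathrm ds\in\mathcal C_j.$$
By Lemma 4.5, the Borel set $\mathcal U'\cap\Psi^{-1}(\mathcal Y_j)$ meets each line parallel to $h$ in at most one point.

The Gaussian measure is the law of $V+\zeta h$, where $\zeta$ is a nondegenerate real Gaussian variable independent of $V$; see [5]. So this set is null. Countably many balls $\mathcal U'$ cover $\mathcal B_r$, which completes the proof. ∎

Countable unions of null sets are null. One may therefore draw $U_0$ first, choose an integer $r$ with $U_0\in\mathcal B_r$, and use $\tau=\tau_r$. The conclusions then hold with probability one.

#### 4.3.3. Exponential convergence

**Theorem 4.7.** *Let $g>0$, and let $V_*$ consist of the first $N$ orthonormal eigenfunctions of $a_*$. Suppose that $U_0\in\mathcal B_r$ and that the limit $\bar U$ gives the ground state. Then $\bar U^k=V_*Q^k$ with orthogonal matrices $Q^k$, and*
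$$\limsup_{n\to\infty}\big(\|U_n-\bar U\|_a+\|R_n\|_a+\|O_n\|\big)^{1/n}\le1-\tau\delta,\qquad \delta=\frac1{\lambda_N^*}-\frac1{\lambda_{N+1}^*}.$$

*Proof.* The ground state is the projector $P_*$ onto $\operatorname{span}V_*$. The nonnegative numbers $\operatorname{tr}(P^k(I-P_*))$ have mean zero, so every $P^k$ equals $P_*$. The scheme commutes with orthogonal transformations of each replica, so we may assume that $Q^k=I$.

For $\Xi=(\xi_i^k)\in\mathcal H_{\bar U}$, we have $a_*(\xi_i^k,\xi_i^k)\ge\lambda_{N+1}^*\|\xi_i^k\|^2$. Dropping the nonnegative interaction term in (3.3) gives
$$q(\Xi)\ge\frac1m\sum_{k,i}\Big(1-\frac{\lambda_i^*}{\lambda_{N+1}^*}\Big)a_*(\xi_i^k,\xi_i^k)\ge\delta\,b(\Xi,\Xi).$$
The eigenvalues of $B\mapsto BA+AB$ are at least $2/\lambda_N^*>\delta$. Let $\pi$ be the quotient map onto $\mathbf X/\mathcal Z_{\bar U}$, and let $T$ be the operator induced there by $\Phi'(\bar U)$. By Lemma 4.1 and $\tau\|R'(\bar U)\|\le\frac12$, the spectral radius of $T$ is at most $1-\tau\delta$.

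We claim that $\|R_n\|_a\le C\|\pi R_n\|$ for large $n$. Write $R_n=\bar UB_n+\Theta_n$, with $B_n$ skew-symmetric and $\|\Theta_n\|_a=\|\pi R_n\|$. By (3.2),
$$-O_nA_n=B_n+\langle\bar U,\Theta_n\rangle+o(\|R_n\|_a).$$
Taking symmetric parts and using $A_n\ge cI$ gives $\|O_n\|\le C\|\Theta_n\|_a+o(\|R_n\|_a)$. The same bound then holds for $B_n$, and the claim follows.

Now $R_{n+1}=R(U_n+\tau R_n)=\Phi'(\bar U)R_n+o(\|R_n\|_a)$. Hence
$$\pi R_{n+1}=T\pi R_n+o(\|\pi R_n\|).$$
For every $\varepsilon>0$, there is an equivalent norm in which $\|T\|\le1-\tau\delta+\varepsilon$. This proves the rate for $R_n$. The rate for $O_n$ follows from (3.2), and the rate for $U_n-\bar U$ follows by summing the increments. ∎

## 5. Counterexamples

We show that some condition on $m$ is necessary in Theorem 4.6, even when $g>0$. By the next lemma, it is enough to construct local minimizers.

**Lemma 5.1.** *Let $\bar U\in\mathcal B_r$ be a local minimizer of $E$ on $\mathcal M$, not necessarily strict, with $E(\bar U)>E_*$. Then $\lim_nE(U_n)>E_*$ for all $U_0$ in a neighborhood of $\bar U$ in $\mathbf X$.*

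*Proof.* See Appendix A. ∎

### 5.1. The homogeneous electron gas

**Theorem 5.2.** *For every $m$, there are a flat three-dimensional torus and a number $N$ with the following property. For $X=H^1(\Omega)$, $\mathcal V=1$ and the periodic Coulomb interaction, $g>0$ and $E$ has a local minimizer on $\mathcal M$ with energy greater than $E_*$.*

*Proof.* Let $p=5^m$ and $0<g\le\frac14$. Take the torus with side lengths $2\pi$, $2\pi$ and $2\pi(p-g)^{-1/2}$. The eigenvalues of $-\Delta$ are
$$l_1^2+l_2^2+(p-g)l_3^2,\qquad l\in\mathbb Z^3.$$
They form four groups: those at most $p-1$, the double eigenvalue $p-g$, the eigenvalue $p$, and those at least $p+\frac34$. Denote the corresponding spectral projectors by $\Pi_<$, $\Pi_-$, $\Pi_+$ and $\Pi_>$. Functions in the ranges of $\Pi_<$ and $\Pi_+$ do not depend on $x_3$. Those in the range of $\Pi_-$ depend only on $x_3$.

Put $N=\operatorname{rank}\Pi_<+2$. The projector $\Pi_<+\Pi_-$ has constant density and hence a constant mean-field potential. By Lemma 2.1 it is the ground state, and its gap is $g$.

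The circle $l_1^2+l_2^2=p$ has $4(m+1)$ lattice points. Choose $l^1,\dots,l^m$ on it so that the $2m$ points $\pm l^k$ are distinct. Let $\bar U^k$ be an orthonormal basis of the span of $\operatorname{Ran}\Pi_<$, $\cos(l^k_1x_1+l^k_2x_2)$ and $\sin(l^k_1x_1+l^k_2x_2)$. Its density is again constant, so $E(\bar U)=E_*+2g$.

Let $U\in\mathcal M$ be close to $\bar U$. Choose an orthonormal basis $c_1^k,\dots,c_{N-2}^k,w_1^k,w_2^k$ of $\operatorname{span}U^k$ with $\Pi_<w_j^k=0$. Then $w_1^k,w_2^k$ are close to an orthonormal basis of the plane spanned by the $k$th cosine and sine. Hence the $2m$ functions $\Pi_+w_j^k$ are nearly orthonormal. Put $\sigma=\rho_U-\rho_{\bar U}$ and
$$s^2=\frac1m\sum_{k,j}\|\Pi_-w_j^k\|^2,\qquad t^2=\frac1m\sum_k\Big(\sum_i\|(I-\Pi_<)c_i^k\|^2+\sum_j\|\Pi_>w_j^k\|^2\Big).$$

We apply (2.3) with $\gamma'=\gamma_{\bar U}$ and measure energies from the level $p$. Missing occupation in $\operatorname{Ran}\Pi_<$ costs at least $1$ per unit. Occupation in $\operatorname{Ran}\Pi_>$ costs at least $\frac34$, and occupation in $\operatorname{Ran}\Pi_-$ gains $g\le\frac14$. Therefore
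$$E(U)-E(\bar U)\ge\tfrac34t^2-gs^2+\tfrac12D(\sigma,\sigma).\tag{5.1}$$

Replacing $c_i^k$ by $\Pi_<c_i^k$ and $w_j^k$ by $(\Pi_++\Pi_-)w_j^k$ changes $\rho_U$ by at most $Ct$ in $L^1$. Let $\Pi$ project onto the finitely many Fourier modes with $l_1^2+l_2^2=p$ and $l_3=\pm1$. It follows that
$$\|\Pi\sigma-f\|\le Ct,\qquad f=\frac2m\sum_{k,j}(\Pi_+w_j^k)(\Pi_-w_j^k).$$
The two factors in each term depend on different variables, and the first factors are nearly orthonormal. So $\|f\|\ge cs$. The Coulomb multiplier is positive on these modes, so $\|\Pi\sigma\|^2\le CD(\sigma,\sigma)$. Altogether,
$$s^2\le C\big(t^2+D(\sigma,\sigma)\big),$$
with $C$ independent of $g\in(0,\frac14]$. If $gC\le\frac12$, the right side of (5.1) is nonnegative. ∎

### 5.2. A double well

The familiar sign-changing state of a double well shows that condition (c) is sharp.

**Proposition 5.3.** *Let $\Omega=(-2,2)$, $X=H_0^1(\Omega)$, $N=m=1$, $\mathcal W=I$ and $\mathcal V=1+t\mathbf 1_{(-1,1)}$. For large $t$, the energy has a local minimizer on $\mathcal M$ that is not a ground state.*

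*Proof.* First minimize over unit vectors that vanish on $[-1,1]$. The energy is strictly convex in $u^2$, so all minimizers of this limit problem have the same even density. If $u$ is a minimizer, so is $|u|$, and its Euler–Lagrange equation makes $|u|$ positive inside each well. Thus every minimizer has a strict sign in each well, and one minimizer is odd and positive on $(1,2)$.

Let $u_t$ minimize $E$ over the weakly closed set of $u\in\mathcal M$ with $\int_1^2u\ge0\ge\int_{-2}^{-1}u$. Its energy is at most the minimum of the limit problem. By compactness and lower semicontinuity, every sequence $t\to\infty$ has a subsequence along which $u_t$ converges uniformly to a minimizer of that problem. Both inequalities are therefore strict for large $t$, and $u_t$ is a local minimizer on $\mathcal M$. It changes sign, so it is not a first eigenfunction. By Lemma 2.1, it is not a ground state. ∎

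## 6. Conclusion

With enough replicas and small mesh-independent steps, the inverse-operator iteration finds a reduced Hartree–Fock ground state from almost every initial datum, without orthogonalization. A finite number of replicas always suffices under Assumption 1. For insulators, it is bounded in terms of the interaction constant, the gap and the depth of the self-consistent potential.

Three questions remain open. We have not bounded the number of steps before the exponential regime begins. We do not know the optimal dependence of $m$ on $g$. For models with exchange, we have proved only the Aufbau principle at local minimizers, and not convergence of the iteration.

## Appendix A. Proofs of auxiliary lemmas

*Proof of Lemma 2.1.* Along a minimizing sequence, $a[\gamma_j]\le C$. The trace of $\gamma_j$ outside the first $l$ eigenfunctions of $a$ is then at most $C/\mu_{l+1}$. So a subsequence converges in trace norm. Its densities converge in $L^1$ and are bounded in $L^3$ by the Sobolev inequality, so they converge in $L^2$. By Fatou's lemma, the limit is a minimizer.

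By (2.3), $\gamma$ is a ground state if it minimizes $a_{\rho_\gamma}[\cdot]$ on $\mathcal D$. The converse follows by differentiating along segments. By Ky Fan's principle, the minimum of $a_\rho[\cdot]$ is $\sum_{i\le N}\lambda_i(\rho)$. Its minimizers equal the identity on the eigenspaces below $\lambda_N(\rho)$ and vanish on those above it. On the remaining eigenspace, their eigenvalues lie in $[0,1]$ and have an integer sum. Such a vector is a convex combination of zero–one vectors with the same sum, which gives the decomposition.

For two ground states, (2.3) gives $D(\rho-\rho',\rho-\rho')=0$. Hence $\mathcal W\rho=\mathcal W\rho'$. ∎

*Proof of Lemma 3.1.* Write $\phi=U^kx$ with $|x|=1$. Take $\Xi^k=\psi x^\top$ and $\Xi^l=0$ for $l\ne k$. Then
$$0\le mq(\Xi)=a_U(\psi,\psi)-a_U(\phi,\phi)+\tfrac2mD(\phi\psi,\phi\psi).$$
The function $f=\frac12(v^2+w^2)=\frac12(\phi^2+\psi^2)$ has integral one and dominates $|\phi\psi|$. Assumption 1 gives
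$$D(\phi\psi,\phi\psi)\le D(f,f)\le\tfrac\kappa2\big(\|v\|_{H^1}+\|w\|_{H^1}\big).$$
The claim follows from the Cauchy–Schwarz inequality. ∎

*Proof of Lemma 4.1.* The map $U\mapsto a_U$ is a continuous quadratic polynomial with values in the bounded forms on $H_0^1(\Omega)$, and $a_U\ge a$. This gives smoothness and the uniform bounds.

At a steady state, $\mathcal G_UU=UA$. Differentiating the equation that defines $\mathcal G_U$ gives
$$R'\Xi=\mathcal G_U\Xi-2\mathcal G_U\big(\mathcal W(U\cdot\Xi)\,UA\big)-\Xi A-U\,A'[\Xi].\tag{A.1}$$
The first two terms are continuous for the $L^4$ norm of $\Xi$, and the last has finite rank. This proves assertion 1.

Put $B_\Xi=\langle U,\Xi\rangle+\langle\Xi,U\rangle$. Differentiating the first identity of (3.2) gives
$$\langle U,R'\Xi\rangle=-B_\Xi A.\tag{A.2}$$
So $\mathcal H_U$ is invariant. For $\Xi,\Theta\in\mathcal H_U$, we have $\langle U,\Theta\rangle_{a_U}=0$, and (A.1) yields
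$$b(R'\Xi,\Theta)=(\Xi\Lambda,\Theta)-2D(U\cdot\Xi,U\cdot\Theta)-(\Xi,\Theta)_{a_U}.$$
This proves assertion 2.

Since $R(UQ)=R(U)Q=0$ for block diagonal orthogonal $Q$, the derivative vanishes on $\mathcal Z_U$. The map $\Xi\mapsto B_\Xi$ is onto the symmetric block diagonal matrices and has kernel $\mathcal H_U\oplus\mathcal Z_U$. Assertion 3 now follows from (A.2). ∎

*Proof of Lemma 4.3.* We use the Łojasiewicz–Simon inequality in the following form [11]. Let $f$ be real analytic on a Hilbert space, and let $x_0$ be a critical point at which the Hessian is Fredholm of index zero. Then there are $\theta\in[\frac12,1)$ and $C$ such that $|f(x)-f(x_0)|^\theta\le C\|f'(x)\|$ near $x_0$.

Consider the polynomial
$$\mathcal L(U,\Lambda)=E(U)-\operatorname{Tr}\big(\Lambda(\langle U,U\rangle-I)\big),$$
where $\Lambda$ is symmetric and block diagonal. It has the critical point $(\bar U,\bar A^{-1})$, where $\bar A$ is the value of $A$ at $\bar U$. The Hessian of $\|U\|_a^2$ is twice the identity on $\mathbf X$. All other terms of the Hessian of $\mathcal L$ are continuous in $L^4$ or have finite rank. Hence this Hessian is Fredholm of index zero.

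For $U$ near $\bar U$, evaluate at $\Lambda=A^{-1}$. There
$$\partial_U\mathcal L[V]=-2(RA^{-1},V)_{a_U},\qquad\partial_\Lambda\mathcal L=-O.$$
Thus $|\mathcal L(U,A^{-1})-E(\bar U)|^\theta\le C(\|R\|_a+\|O\|)$. Moreover,
$$|J(U)-J(\bar U)|\le C|\mathcal L(U,A^{-1})-E(\bar U)|+C\|O\|.$$
Since $\theta\ge\frac12$ and $\|O\|\le1$ near $\bar U$, the claim follows. ∎

*Proof of Lemma 4.5.* Put $T=\Phi'(\bar U)$. At $\bar U$ we have $0<A\le I$, and $\tau\le1$. So assertion 1 of Lemma 4.1 shows that $T$ has essential spectral radius less than one. Since $q$ takes a negative value, assertion 2 shows that $T$ has spectrum in $(1,\infty)$. The spectrum outside the closed unit disc is therefore a nonempty finite set of eigenvalues of finite multiplicity.

Let $\mathbf X=\mathbf X_u\oplus\mathbf X_c$ be the corresponding invariant splitting. There are $\beta_u>\beta_c>1$ and equivalent norms with $|Tx|\ge\beta_u|x|$ on $\mathbf X_u$ and $|Tx|\le\beta_c|x|$ on $\mathbf X_c$. Use the norm $\max(|x_u|,|x_c|)$ on $\mathbf X$, and put
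$$\mathcal C=\{x:|x_u|>|x_c|\}.$$
Choose $\mathcal U$ so that $\Phi-T$ is $\varepsilon$-Lipschitz on it, with $2\varepsilon<\beta_u-\beta_c$.

Let $U,V\in\mathcal U$ with $x=U-V\in\mathcal C$, and put $y=\Phi(U)-\Phi(V)$. Then
$$|y_u|\ge(\beta_u-\varepsilon)|x_u|>(\beta_c+\varepsilon)|x_u|\ge|y_c|.$$
So the difference of the two orbits stays in $\mathcal C$ and grows geometrically as long as both remain in $\mathcal U$. As $\mathcal U$ is bounded, one of them must leave it. ∎

*Proof of Lemma 5.1.* For $U$ near $\bar U$, put $\tilde U=U(I+O)^{-1/2}\in\mathcal M$. We have $I+O\ge(1-\sqrt m\|O\|)I$. Hence $\|U\|_a^2$ and $\rho_U$ are at least $1-\sqrt m\|O\|$ times their values at $\tilde U$. By Assumption 1,
$$E(U)\ge(1-\sqrt m\|O\|)^2E(\tilde U).$$
For small $\|O\|$, this gives $J(U)\ge\log E(\tilde U)\ge J(\bar U)$. Thus $\bar U$ is a local minimizer of $J$ in $\mathbf X$.

Since $\Phi$ is continuous and fixes $\bar U$, (4.4) holds whenever $U_n$ lies in a sufficiently small ball around $\bar U$. Summing it shows that an orbit starting close enough to $\bar U$ never leaves that ball. Choose the ball so that $E\ge\frac12(E(\bar U)+E_*)$ on it. ∎

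## References

[1] P.-A. Absil and K. Kurdyka, *On the stable equilibrium points of gradient systems*, Systems Control Lett., 55 (2006), pp. 573–577.

[2] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

[3] R. Altmann, D. Peterseim, and T. Stykel, *Energy-adaptive Riemannian optimization on the Stiefel manifold*, ESAIM Math. Model. Numer. Anal., 56 (2022), pp. 1629–1653.

[4] V. Bach, E. H. Lieb, M. Loss, and J. P. Solovej, *There are no unfilled shells in unrestricted Hartree–Fock theory*, Phys. Rev. Lett., 72 (1994), pp. 2981–2983.

[5] V. I. Bogachev, *Gaussian Measures*, American Mathematical Society, 1998.

[6] N. Boumal, V. Voroninski, and A. S. Bandeira, *Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs*, Comm. Pure Appl. Math., 73 (2020), pp. 581–608.

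[7] S. Burer and R. D. C. Monteiro, *Local minima and convergence in low-rank semidefinite programming*, Math. Program., 103 (2005), pp. 427–444.

[8] E. Cancès, G. Kemlin, and A. Levitt, *Convergence analysis of direct minimization and self-consistent iterations*, SIAM J. Matrix Anal. Appl., 42 (2021), pp. 243–274.

[9] E. Cancès and C. Le Bris, *Can we outperform the DIIS approach for electronic structure calculations?*, Int. J. Quantum Chem., 79 (2000), pp. 82–90.

[10] X. Dai, Q. Wang, and A. Zhou, *Gradient flow based Kohn–Sham density functional theory model*, Multiscale Model. Simul., 18 (2020), pp. 1621–1663.

[11] P. M. N. Feehan and M. Maridakis, *Łojasiewicz–Simon gradient inequalities for analytic and Morse–Bott functions on Banach spaces*, J. Reine Angew. Math., 765 (2020), pp. 35–67.

[12] P. Henning and D. Peterseim, *Sobolev gradient flow for the Gross–Pitaevskii eigenvalue problem: global convergence and computational efficiency*, SIAM J. Numer. Anal., 58 (2020), pp. 1744–1772.

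[13] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, *Gradient descent only converges to minimizers*, in Conference on Learning Theory, 2016.

[14] S. Ling, *Local geometry determines global landscape in low-rank factorization for synchronization*, arXiv:2311.18670.

[15] X. Liu, X. Wang, Z. Wen, and Y. Yuan, *On the convergence of the self-consistent field iteration in Kohn–Sham density functional theory*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 546–558.

[16] S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira, *Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality*, in Conference on Learning Theory, 2017.

[17] R. Schneider, T. Rohwedder, A. Neelov, and J. Blauert, *Direct minimization for calculating invariant subspaces in density functional computations of the electronic structure*, J. Comput. Math., 27 (2009), pp. 360–387.

[18] J. P. Solovej, *Proof of the ionization conjecture in a reduced Hartree–Fock model*, Invent. Math., 104 (1991), pp. 291–311.

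[19] S. Wang and A. Zhou, *An iterative method with asymptotic orthogonality for simultaneous eigenpair computation*, arXiv:2601.02108.

[20] S. Wang and A. Zhou, *A quasi-orthogonal method based on the inverse operator for computing many Schrödinger eigenpairs*, arXiv:2605.25149.

[21] W.-Y. Yan, U. Helmke, and J. B. Moore, *Global analysis of Oja's flow for neural networks*, IEEE Trans. Neural Netw., 5 (1994), pp. 674–683.

[22] *An efficient splitting method for Gross–Pitaevskii and Kohn–Sham energies with manifold constraints*, arXiv:2612.32633.
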